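# Classification for Massive Data with Rare Events: How Many Controls Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what is lost in classification when rare events data are under-sampled. The model for the event probability is arbitrary, and the covariate distribution is unknown and unrestricted. Suppose that all cases are kept, with about $k$ controls per case, and let $\delta$ be the minimax excess cost attainable from the full data. For binary responses we prove that, up to logarithmic factors, $k\asymp\delta^{-1}$ suffices to preserve the rate in every model and is necessary in some. In particular, balancing the data can slow the minimax rate from $n_1^{-1/2}$ to $n_1^{-3/8}$, where $n_1$ is the number of cases. With two or more types of events the threshold is $k\asymp\delta^{-2}$, and below it the worst-case excess cost is $\delta^{1/2}k^{-1/4}$, again up to logarithmic factors. For every convex model, one control per case preserves the rate up to such factors. Thus the rule that a diverging ratio of controls to cases loses nothing, which holds for logistic regression coefficients, does not extend to classification in general.

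## 1 Introduction

In rare events data, the observations with an event (cases) are far outnumbered by those without one (controls). The usual way to cut the cost of an analysis is to keep all cases and a small random fraction of the controls. Wang (2020) justified this for logistic regression: the coefficients are estimated with full asymptotic efficiency as soon as the ratio of retained controls to cases diverges. He conjectured that his conclusions hold for rare events data in general, and he asked for a theory of the effect of sampling on classification. Is a diverging ratio also enough for classification? If not, how many controls are needed, and how much can be lost by keeping fewer? This paper studies these questions with no assumption on the form of the model.

The existing evidence favors under-sampling. Wang's result has been extended to smooth parametric models (Wang, Zhang and Wang, 2021), generalized linear models (Chen et al., 2024) and independence tests (Huang, Wang and Zhu, 2025). For classification, Hang et al. (2021) and Chatterji, Haque and Hashimoto (2022) showed that under-sampled classifiers attain minimax or nearly minimax rates over smoothness classes. Aghbalou, Portier and Sabourin (2023) and Xia and Klusowski (2026) gave risk bounds governed by the number of cases. These results concern particular models or particular procedures.

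For arbitrary models, the closest work asks whether knowing the covariate distribution helps in the worst case (Ben-David, Lu and Pál, 2008; Göpfert et al., 2019). Asilis et al. (2025) proved that, when labels are deterministic, this knowledge improves the minimax error by at most a factor of $e$. This suggests that discarded controls are worth at most a constant factor. Labels in rare events data are not deterministic, however, and we find that the answer changes.

Let $\delta$ be the full-data minimax regret, defined in Section 2, and let $k$ be the number of retained controls per case. Our findings are as follows.

- Under-sampling is asymptotically lossless in every model if $k\delta^2\to\infty$. For smaller $k$ the regret is at most of order $\delta^{1/2}k^{-1/4}$. With two types of events, this bound is attained up to a logarithmic factor.
- For binary responses, $k\ge1/\delta$ preserves the rate in every model up to a logarithmic factor, and no smaller power of $1/\delta$ does. A model with $n_1$ cases may need about $n_1^{3/2}$ controls. Read as a statement about classification, Wang's conjecture is therefore false.
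- For every convex model, $k=1$ preserves the rate up to a logarithmic factor.

Section 2 gives the setup. Section 3 bounds the regret of under-sampled classifiers, and Section 4 shows that the loss does occur. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Model setups and assumptions

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d., with $x_i\sim F$ on a space $\mathcal X$ and $y_i\in\{0,1,\dots,J\}$. Label $0$ denotes a control, and the other labels denote types of events. The binary problem is $J=1$. For a known base rate $\varepsilon\in(0,1]$, assume that

$$
\frac{\Pr(y=j\mid x)}{\Pr(y=0\mid x)}=\varepsilon\, r_{\theta,j}(x),\qquad |r_\theta(x)|:=\sum_{j=1}^J r_{\theta,j}(x)\le1. \tag{1}
$$

A *model* is any family $\{r_\theta:\theta\in\Theta\}$ satisfying (1). The bound says that no covariate value makes the event common. Logistic regression with a small intercept and a bounded linear predictor is one example. The distribution $F$ is arbitrary. To avoid measurability questions we take $\mathcal X$ or $\Theta$ to be countable; no bound depends on their sizes.

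Misclassifying a case costs $1$, and misclassifying a control costs $\tau\varepsilon$, where $\tau\in(0,1)$ is fixed. Some such weighting is needed, since with equal costs it is optimal never to predict an event. Put $r_0=\tau$ and $\ell(r,j)=\max_{0\le j'\le J}r_{j'}-r_j$. The excess cost of a classifier $h$ over the Bayes classifier, divided by $\varepsilon$, is its *regret*

$$
\mathcal R(h;\theta,F)=\int \ell\{r_\theta(x),h(x)\}\Pr(y=0\mid x)\,dF(x).
$$

The under-sampled data contain every case. They contain each control independently with probability $\pi_0=k\varepsilon$, where $1\le k\le1/\varepsilon$. Put $\lambda=(n+1)\varepsilon$ and assume $\lambda\ge1$. The expected numbers of cases and of retained controls are at most $\lambda$ and $k\lambda$. Wang's condition for full efficiency corresponds to $k\to\infty$.

Let $R^f_n$ and $R^u_{n,k}$ be the values of $\inf_{\hat h}\sup_{\theta,F}\mathbb E\,\mathcal R(\hat h;\theta,F)$ over randomized procedures based on the full data and on the under-sampled data, respectively. Our benchmark is

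$$
\delta=\max_{0\le m\le n}\frac{m+1}{n+1}\,R^f_m, \tag{2}
$$

which we assume is positive. It equals $R_n^f$ if $(m+1)R_m^f$ is nondecreasing. It has the order of $R_n^f$ if $R^f_m\asymp\min\{1,(m\varepsilon)^{-a}\}$ with $a\le1$. Throughout, $C$ denotes constants that depend only on $J$ and $\tau$.

### 2.1 How much information the controls carry

If the covariate distribution of the controls is known, they can be simulated, and only the cases need to be observed.

**Proposition 1.** *Fix points $x_1,\dots,x_N$, not necessarily distinct, and known weights $w_i>0$. Observe independent counts $Z_{ij}\sim\mathrm{Poi}\{w_ir_{\theta,j}(x_i)\}$. Then*

$$
\inf_{\hat h}\sup_\theta\ \mathbb E\sum_i w_i\,\ell\{r_\theta(x_i),\hat h_i\}\le(1+2\sqrt\varepsilon)\,\delta\,\max\Big(\lambda,\sum_iw_i\Big).
$$

**Remark 1.** It is natural to apply Proposition 1 to the retained covariates. The obstacle is that a Poisson count can exceed one, whereas each retained point has a single label. Repeated cases at a point carry information about second moments of $r_\theta$, which single labels do not reveal. The rest of the paper measures the value of this information.

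## 3 Efficiency of under-sampled classifiers

### 3.1 Arbitrary models

**Theorem 1.** *For every model, and all $n$, $\varepsilon$ and $k$,*

$$
R^u_{n,k}\le C\big(\delta+\delta^{1/2}k^{-1/4}\big). \tag{3}
$$

*If $k\delta^2\ge1$, then also*

$$
R^u_{n,k}\le\big\{1+C(k\delta^2)^{-1/3}\big\}\,\delta. \tag{4}
$$

**Remark 2.** The model enters only through $\delta$. By (3), if $\delta\to0$ along any sequence of models, then balanced data give consistent classification. By (4), nothing is lost even in the leading constant when $k\delta^2\to\infty$.

### 3.2 Binary responses

**Theorem 2.** *If $J=1$, then for every model, and all $n$, $\varepsilon$ and $k$,*

$$
R^u_{n,k}\le C\log^2(2/\delta)\,\big(\delta+\delta^{2/3}k^{-1/3}\big).
$$

**Remark 3.** Thus $k\ge1/\delta$ preserves the rate up to a logarithmic factor. The improvement over Theorem 1 has a simple source. At a point where the decision is in doubt, variability of the odds is itself a cause of regret. Such a point cannot carry much second-moment information unless it is also hard to classify.

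### 3.3 Convex models

When $k=1$, the event probabilities in the retained data are $r_\theta/(1+|r_\theta|)$. Call the model *convex* if these functions form a convex set. Examples include Hölder balls, kernel balls, monotone functions and convex hulls of base learners.

**Theorem 3.** *For every convex model, and all $n$, $\varepsilon$ and $k\ge1$,*

$$
R^u_{n,k}\le C\delta\log^2(2/\delta).
$$

**Remark 4.** This gives a general reason for the optimality of under-sampling over smoothness classes. It does not require knowing the minimax rate.

## 4 Efficiency loss due to under-sampling

Without convexity, the requirements on $k$ in Theorems 1 and 2 are necessary.

**Theorem 4.** *Let $\tau=1/4$, let $\lambda$ exceed an absolute constant, and let $1\le k\le\sqrt\lambda/16$. There are models on a finite covariate space, with every $r_{\theta,j}$ in $[1/8,3/8]$, such that the following hold for all sufficiently large $n$, with $\varepsilon=\lambda/(n+1)$.*

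*(a) For $J=1$,*
$$
\delta\le C\lambda^{-1/2}\log^3\lambda\qquad\text{and}\qquad R^u_{n,k}\ge C^{-1}\lambda^{-3/8}k^{-1/4}.
$$

*(b) For $J=2$,*
$$
\delta\le C(k/\lambda)^{1/2}\log^3\lambda\qquad\text{and}\qquad R^u_{n,k}\ge C^{-1}\lambda^{-1/4}.
$$

Part (b) extends to $J>2$ by adding event types of probability zero. Table 1 combines the four theorems.

**Table 1.** Worst case over models with full-data regret at most $\delta$, ignoring logarithmic factors.

| Models | Controls per case needed to keep the rate | Regret with fewer controls |
|---|---|---|
| Convex | $1$ | not applicable |
| All, $J=1$ | $\delta^{-1}$ | between $\delta^{3/4}k^{-1/4}$ and $\delta^{2/3}k^{-1/3}$ |
| All, $J\ge2$ | $\delta^{-2}$ | $\delta^{1/2}k^{-1/4}$ |

**Remark 5.** In these models the number of cases is of order $\lambda$. Taking $k=\lambda^{0.49}$ in (a) satisfies Wang's condition by a wide margin and still loses a polynomial factor. The lower bounds apply to every procedure. Reweighting, bias correction and over-sampling of the retained data cannot repair the loss.

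**Remark 6.** Both regrets are worst cases over all $F$, so no link between $F$ and $\theta$ is assumed. In the construction, a hidden key determines the Bayes classifier. The full data reveal $F$ accurately, and then one of three things happens. If $F$ is concentrated, repeated cases nearly identify the key. If $F$ is diffuse but puts much mass where errors are costly, then $F$ itself nearly identifies the key. Otherwise the key is not needed. Under-sampled data cannot exploit the second possibility.

## 5 Discussion and future research

The number of controls that classification needs depends on the accuracy that the full data allow. Up to logarithmic factors, the worst-case requirement per case is $1/\delta$ for binary responses, $1/\delta^2$ for several types of events, and $1$ for convex models.

Three matters are not settled here. First, for binary responses with $k\ll1/\delta$, the worst-case inflation is located only between $(k\delta)^{-1/4}$ and $(k\delta)^{-1/3}$. Second, the classifiers in Section 3 come from a minimax theorem and need not be efficiently computable. Third, the models in Theorem 4 are built from random codes. It would be useful to know whether nonconvex models in common use can lose a polynomial factor.

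# Appendix

Write $D(a,b)=a\log(a/b)-a+b$ for the Kullback–Leibler (KL) divergence between Poisson laws, summed over coordinates for vectors. For scalars,

$$(\sqrt a-\sqrt b)^2\le D(a,b)\le(a-b)^2/b.$$

We repeatedly bound a mutual information by the expected KL divergence from a reference law. Infima over procedures are treated as attained; otherwise, increase $\delta$ by an arbitrarily small amount.

## A.1 Proof of Proposition 1

Simulate $\mathrm{Poi}(w_i/\varepsilon)$ controls at each $x_i$, and put them in random order together with the observed cases. This gives an i.i.d. sample from (1) of size $\nu\sim\mathrm{Poi}(\Lambda)$, where $\Lambda=\sum_iw_i\{1+\varepsilon|r_\theta(x_i)|\}/\varepsilon$. Under its covariate distribution, the loss in the proposition equals $\varepsilon\Lambda\mathcal R$.

Apply the full-data minimax procedure to the first $\min(\nu,n)$ observations. By (2) and the identity $\Lambda\,\mathbb Eg(\nu+1)=\mathbb E\{\nu g(\nu)\}$, the expected loss is at most

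$$
\lambda\delta\,\mathbb E\frac{\Lambda}{\min(\nu+1,n+1)}\le\lambda\delta\,\mathbb E\max\Big(1,\frac{\nu}{n+1}\Big)\le\lambda\delta\Big\{\max\Big(1,\frac{\Lambda}{n+1}\Big)+\frac{\sqrt\Lambda}{2(n+1)}\Big\}.
$$

Now use $\Lambda/(n+1)\le(1+\varepsilon)\sum_iw_i/\lambda$, $1/(n+1)\le\varepsilon$ and $(1+\varepsilon)(1+\sqrt\varepsilon/2)\le1+2\sqrt\varepsilon$. ∎

## A.2 Three lemmas

A *pool* is a list $x_1,\dots,x_N$ of retained covariates. Write $r_i=r_\theta(x_i)$ and $r=(r_1,\dots,r_N)$. Given the pool, the labels $Y_i$ are independent, with laws

$$\eta_i=(k,r_{i1},\dots,r_{iJ})/(k+|r_i|).$$

Define gains $\gamma_{ij}=r_{ij}/(k+|r_i|)$ for $0\le j\le J$, with $r_{i0}=\tau$. They are linear in $\eta_i$, because $\gamma_{i0}=\tau\eta_{i0}/k$ and $\gamma_{ij}=\eta_{ij}$ for $j\ge1$.

Give $\theta$ a finitely supported prior. The Bayes loss at point $i$ given information $\mathcal G$ is

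$$b_i(\mathcal G)=\mathbb E(\max_j\gamma_{ij}\mid\mathcal G)-\max_j\mathbb E(\gamma_{ij}\mid\mathcal G).$$

The leave-one-out loss is $\mathcal L=\sum_i\mathbb E\,b_i(Y_{-i})$. The first lemma is the leave-one-out reduction of Haussler, Littlestone and Warmuth (1994).

**Lemma 1.** *If $\mathcal L\le\psi(N)$ for every pool and prior, then $R^u_{n,k}\le\sup\mathbb E\psi(N)/\lambda$. The supremum is over binomial $N$ with mean at most $(k+1)\lambda$.*

*Proof.* For a fixed pool, the randomized rules that choose $h_i$ from $Y_{-i}$ form a compact convex set, and the risk is linear in the rule. By the minimax theorem, some rule has $\sum_i\mathbb E_\theta(\max_j\gamma_{ij}-\gamma_{ih_i})\le\psi(N)$ for all $\theta$. For countable $\Theta$, a measurable choice with arbitrarily small slack is the first adequate rule in a countable dense list.

To classify a new $x$, append it to the retained covariates, order them at random, and apply this rule. An observation at $x$ is retained with probability $\varepsilon\{k+|r_\theta(x)|\}\Pr(y=0\mid x)\le(k+1)\varepsilon$. Hence $\varepsilon\mathcal R$ is the mean of $1\{\text{retained}\}(\max_j\gamma_j-\gamma_h)$ for a new observation. By exchangeability of the $n+1$ observations, $\lambda\,\mathbb E\mathcal R$ is the expected leave-one-out loss on their pool. ∎

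Put $G=(1+2/\sqrt k)\,\delta\max(\lambda,N/k)$. Since $\varepsilon\le1/k$, the bound in Proposition 1 is at most $G$ whenever the total weight is at most $N/k$. For $N$ as in Lemma 1,

$$
\mathbb EN\le2k\lambda,\qquad \mathbb EG\le(1+C/\sqrt k)\,\delta\lambda. \tag{A.1}
$$

Reveal the labels at independent uniform times $U_i\in[0,1]$. Let $\mathcal F_t$ be generated by $\{(i,U_i,Y_i):U_i\le t\}$, and write

$$\langle X_i\rangle_t=\sum_i\mathbb E(X_i\mid U_i>t).$$

Then $\mathcal L\le\langle b_i(\mathcal F_t)\rangle_t$ for all $t<1$.

A *hint at time $t_0$* is a variable $W$ drawn from a conditional law given $(r,\mathcal F_{t_0})$. Its *size* is $H=I(r;W\mid\mathcal F_{t_0})$, and its *loss* is $\langle b_i(W,\mathcal F_{t_0})\rangle_{t_0}$. The quantity $\langle b_i(W,\mathcal F_t)\rangle_t$ is nonincreasing for $t\ge t_0$. Let

$$K_i(t)=\mathrm{KL}\{\mathbb E(\eta_i\mid W,\mathcal F_t)\,\|\,\mathbb E(\eta_i\mid\mathcal F_t)\}.$$

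The next lemma shows that a small hint can be dispensed with. It uses the chain-rule argument behind the pinning lemma (Montanari, 2008).

**Lemma 2.** *For $t_0<t_1\le1$, some nonrandom $t\in[t_0,t_1)$ satisfies $\langle K_i(t)\rangle_t\le H/(t_1-t_0)$. Moreover,*

$$
\mathcal L\le\langle b_i(W,\mathcal F_{t_0})\rangle_{t_0}+2\sqrt{\frac{NH}{k(1-t_0)}}. \tag{A.2}
$$

*Proof.* Given $(r,\mathcal F_{t_0})$, the hint is independent of the later times and labels. Data processing and the chain rule, taken in the order of the $U_i$, give

$$H\ge I(W;\mathcal F_1\mid\mathcal F_{t_0})=\int_{t_0}^1\langle K_i(t)\rangle_t\,dt.$$

Here we used that the data revealed before time $t$ have the same law given $U_i=t$ as given $U_i>t$. This proves the first claim.

Let $\Delta_i=\sum_{j\ge1}|\mathbb E(\eta_{ij}\mid W,\mathcal F_t)-\mathbb E(\eta_{ij}\mid\mathcal F_t)|$. Both laws put mass at most $1/k$ on $\{1,\dots,J\}$. Cauchy–Schwarz and the Hellinger lower bound on KL give

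$$\Delta_i^2\le4K_i(t)/k. \tag{A.3}$$

The hint changes each conditional mean gain by at most $\Delta_i$. Therefore $\langle b_i(\mathcal F_t)\rangle_t\le\langle b_i(W,\mathcal F_t)\rangle_t+\langle\Delta_i\rangle_t$. Take $t_1=1$ and apply Cauchy–Schwarz. ∎

**Lemma 3.** *For $\alpha\in(0,1)$ and $c\in(0,1]$, there is a hint at time $\alpha$ with loss at most $e^{1/k}G/(c\alpha)$ and size*

$$H\le2(1+\log J)\,\alpha N c^2/k^2.$$

*If $J=1$, its size also satisfies $H\le6\tau^{-2}\alpha(c/k)^2\sum_i\mathbb E(r_i-\tau)^2$.*

*Proof.* *Construction.* Among the points with $U_i\le\alpha$, keep every control, and keep each case with probability $c$. Call the resulting set $A$. Put $s_i=c|r_i|/k$. Given $r$ and $A$, the indicators $B_i=1\{Y_i\ne0\}$, $i\in A$, are independent Bernoulli variables with means $s_i/(1+s_i)$.

Let $V_i$ be independent uniform variables. At each $i\in A$, generate $\mathrm{Poi}\{s_i-\log(1+s_i)\}$ extra cases. If $B_i=1$, generate a further $\mathrm{Poi}\{\log(1+V_is_i)\}$ extra cases. Give all extra cases independent types with law $r_i/|r_i|$. The hint consists of $A$, the $V_i$ and both sets of extra cases.

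The generating-function identity

$$
\frac1{1+s}+\frac{s}{1+s}\,z\int_0^1(1+vs)^{z-1}dv=(1+s)^{z-1}
$$

shows that $B_i$ plus the second extra count is $\mathrm{Poi}\{\log(1+s_i)\}$. So, given $r$ and $A$, the total counts by type are independent, with $Z_{ij}\sim\mathrm{Poi}(cr_{ij}/k)$.

*Loss.* Apply Proposition 1 on $A$ with weights $c/k$. On the event $\{i\in A,\ Z_i=0\}$, the resulting decision at $i$ equals a function $h_i^0$ of the data at the other points. Given $r$ and those data, this event has probability

$$\alpha\,\frac{k+c|r_i|}{k+|r_i|}\,e^{-s_i}\ge\frac{\alpha k e^{-1/k}}{k+|r_i|}.$$

Therefore

$$G\ge c\alpha e^{-1/k}\sum_i\mathbb E\frac{\ell(r_i,h_i^0)}{k+|r_i|}\ge c\alpha e^{-1/k}\langle b_i(W,\mathcal F_\alpha)\rangle_\alpha.$$

*Size.* Given $\mathcal F_\alpha$, only the law of the extra cases depends on $r$. A Poisson vector with total mean at most $g$ has divergence at most $g(1+\log J)$ from $\mathrm{Poi}(g/J)^{\otimes J}$. The first extra count is drawn with probability at most $\alpha$ and has mean at most $(c/k)^2$. The second is drawn with probability at most $\alpha c/k$ and has mean at most $c/k$. This gives the first bound.

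For $J=1$, take as reference the same construction with $r_i=\tau$, and use $D(a,b)\le(a-b)^2/b$. On $[0,c/k]$, the function $s-\log(1+s)$ is at least $s^2/4$ and has derivative at most $c/k$. So the first divergence is at most $4\tau^{-2}(c/k)^2(r_i-\tau)^2$. Since $\log(1+vs)\ge vs/2$, the second is at most $2\tau^{-1}(c/k)(r_i-\tau)^2$. ∎

## A.3 Proof of Theorem 1

Insert the hint of Lemma 3 in (A.2), and apply Lemma 1 and (A.1). This gives

$$
R^u_{n,k}\le\frac{(1+C/\sqrt k)\,\delta}{c\alpha}+\frac{Cc}{\sqrt{(1-\alpha)k}}.
$$

For (3), take $\alpha=1/2$ and $c=\min(1,\delta^{1/2}k^{1/4})$. For (4), take $c=1$ and $1-\alpha=(k\delta^2)^{-1/3}/2$, and note that $\delta\le1$. ∎

## A.4 Proof of Theorem 2

Put $f_i=k(\gamma_{i1}-\gamma_{i0})=k(r_i-\tau)/(k+r_i)$. Then $|f_i|\le1$ and $(r_i-\tau)^2\le2|f_i|$.

**A pointwise inequality.** Fix a hint, a time $t$ and an unrevealed point $i$. All expectations in this step are conditional on $\mathcal F_t$. Let $a_i=\mathbb E|f_i|$, $m=\mathbb Ef_i$, $m'=\mathbb E(f_i\mid W)$ and $\sigma^2=\mathbb E(m'-m)^2$. Write $b=b_i(\mathcal F_t)$ and $b'=\mathbb E\,b_i(W,\mathcal F_t)$. Then

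$$kb=(a_i-|m|)/2,\qquad k(b-b')=(\mathbb E|m'|-|m|)/2.$$

Suppose $a_i>0$.

- If $|m|\ge a_i/2$, use $x_-\le(x-m)^2/(4m)$ for $m>0$, or its mirror image for $m<0$. This gives $k(b-b')\le\sigma^2/(2a_i)$.
- If $|m|<a_i/2$, then $kb\ge a_i/4$ and $k(b-b')\le\sigma/2\le a_i/8+\sigma^2/(2a_i)$.

In both cases $kb\le2kb'+\sigma^2/a_i$. Since $|m'-m|\le2k\Delta_i$, (A.3) yields

$$
b\le2b'+16\,\mathbb EK_i(t)/a_i. \tag{A.4}
$$

**A recursion.** Fix a pool of size $N$. Let $\mathcal L^*(\mu)$ be the supremum of $\mathcal L$ over its sub-pools and over priors with $\mathbb E|f_i|\le\mu$ at every point of the sub-pool. Put $T=\lceil\log_2(2/\delta)\rceil$ and $\alpha=1/(4T)$.

For such a prior, Lemmas 2 and 3 give a hint and a time $t\in[\alpha,2\alpha)$ with $\langle K_i(t)\rangle_t\le CN\mu c^2/k^2$. By (A.4),

$$
\big\langle b_i(\mathcal F_t)\,1\{a_i>\mu/2\}\big\rangle_t\le E:=\frac{2eG}{c\alpha}+\frac{CNc^2}{k^2}.
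$$

Given $\mathcal F_t$, the unrevealed points with $a_i\le\mu/2$, together with the posterior, are admissible for $\mathcal L^*(\mu/2)$. Their conditional leave-one-out losses therefore sum to at most $\mathcal L^*(\mu/2)$. Hence

$$\mathcal L^*(\mu)\le E+\mathcal L^*(\mu/2)/(1-2\alpha).$$

Iterate $T$ times, using $(1-2\alpha)^{-T}\le2$ and $\mathcal L^*(2^{-T})\le N\delta/k$. This gives $\mathcal L^*(1)\le2TE+2N\delta/k$. By Lemma 1 and (A.1),

$$R^u_{n,k}\le C\,(T^2\delta/c+Tc^2/k).$$

Take $c=\min\{1,(k\delta)^{1/3}\}$. ∎

## A.5 Proof of Theorem 3

Controls can be discarded, so assume $k=1$. For odds vectors $r,r'$ with $|r|,|r'|\le1$, and corresponding label laws $\eta,\eta'$,

$$D(r,r')\le4\,\mathrm{KL}(\eta\|\eta'). \tag{A.5}$$

Indeed, $(1+|r|)\mathrm{KL}(\eta\|\eta')$ is the Bregman divergence of $\sum_jr_j\log r_j-(1+|r|)\log(1+|r|)$. By Cauchy–Schwarz, the Hessian of this function dominates $\mathrm{diag}(1/r_j)/(1+|r|)$.

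Put $T=\lceil2\log_2(2/\delta)\rceil$, $\alpha=1/(2T)$ and $c=\alpha/8$. Start at time $0$ with the hint that lists the optimal decision at every point. It has loss zero and size at most $N\log(J+1)$. We show how to halve the size of a hint at a small cost.

Let $W$ be a hint of size $H$ at a time $t_0\le1/2-\alpha$. By Lemma 2, choose $t\in[t_0,t_0+\alpha)$ with $\langle K_i(t)\rangle_t\le H/\alpha$. By convexity, the laws $\mathbb E(\eta_i\mid W,\mathcal F_t)$ all come from one member $\bar r$ of the model. Let the new hint $W'$ consist of independent counts $\mathrm{Poi}(c\bar r_{ij})$ at the unrevealed points.

Take as reference the counts generated from the odds of $\mathbb E(\eta_i\mid\mathcal F_t)$. By (A.5), $W'$ has size at most $4cH/\alpha=H/2$.

Let $h$ be the rule of Proposition 1 applied to $W'$, and put $\bar\gamma_i=\mathbb E(\gamma_i\mid W,\mathcal F_t)$. Given $(W,\mathcal F_t)$, the rule $h$ is independent of $r$. Its conditional expected loss at $i$ is therefore $b_i(W,\mathcal F_t)$ plus the conditional mean of $\max_j\bar\gamma_{ij}-\bar\gamma_{ih_i}$. The last quantity is at most $\ell(\bar r_i,h_i)$. So the loss of the hint increases by at most $G/\{c(1-t)\}\le2G/c$.

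After $T$ steps, (A.2) gives $\mathcal L\le32T^2G+CN2^{-T/2}$. Lemma 1 and (A.1) finish the proof. ∎

## A.6 Proof of Theorem 4

We use random list-decodable codes (Elias, 1957) and the soft-covering argument (Wyner, 1975; Hayashi, 2006; Cuff, 2013).

### Step 1. The model

Put $d=\lambda^{-1/2}$. Choose $\mu=2^{-q}$, with $q$ a positive integer, and $\beta$ as follows.

- In (a), take $(kd)^{1/4}/2<\mu\le(kd)^{1/4}$ and $\beta=\mu$.
- In (b), take $\sqrt{2d}\le\mu<2\sqrt{2d}$ and $\beta=1/2$.

Set $\rho=d/\mu^2$, which is at most $1/2$, and $u=\rho\mu$. We will prove

$$
R^u_{n,k}\ge u/C,\qquad \delta\le C\big(d+u\sqrt{kd}/\beta\big)\log^3\lambda. \tag{A.6}
$$

Substituting the two choices of $\mu$ and $\beta$ gives the theorem.

Let $\mathcal X=\{1,\dots,M\}$ with $M=\lceil\lambda^{A}\rceil$. Here $A$ and $C_0$ are large absolute constants. Put

$$L_l=C_02^l\lambda d\quad(0\le l\le q),\qquad L_{q+1}=C_0k\lambda u\log\lambda.$$

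A parameter is $\theta=(\kappa_0,\dots,\kappa_{q+1},\xi)$, where the key $\kappa_l$ takes $\lceil e^{L_l}\rceil$ values and $\xi\in\{0,1\}^M$.

Draw a *code* as follows, using independent randomness for every prefix of keys.

- For each $\kappa_0$, draw uniform signs $\sigma_1,\dots,\sigma_M$ and a set $S_0$ that contains each point with probability $\rho$.
- For each $(\kappa_0,\dots,\kappa_l)$ with $l\ge1$, draw $S_l\subset S_{l-1}$. Keep each point with probability $1/2$ if $l\le q$, and with probability $1/\lambda$ if $l=q+1$.

Thus $S_l$ has density $\rho_l=\rho2^{-l}$ for $l\le q$, with $\rho_q=u$, and $\rho_{q+1}=u/\lambda$.

Put $z_i=\beta/8$ if $\sigma_i=1$, and $z_i=\xi_i/8$ if $\sigma_i=-1$. The odds of the event types are:

| Point $i$ | (a): type 1 | (b): type 1 | (b): type 2 |
|---|---|---|---|
| $i\notin S_0$ | $1/4+z_i$ | $1/4+\mu/8$ | $1/8+z_i$ |
| $i\in S_0\setminus S_{q+1}$ | $1/4$ | $1/4$ | $3/16$ |
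| $i\in S_{q+1}$ | $1/8$ | $1/8$ | $3/16$ |

The classifier $h_{\kappa_0}=1\{i\notin S_0\}$ has zero loss.

### Step 2. Classification with known control weights

Consider the experiment of Proposition 1 on $\mathcal X$, with arbitrary weights of total at most $\lambda$. We show that, for all but an $e^{-M}$ fraction of codes, its minimax loss is at most

$$C\lambda\big(d+u\sqrt{kd}/\beta\big)\log^3\lambda \tag{A.7}$$

for all such weights simultaneously.

Round the weights down to multiples of $1/M$ by thinning. This costs at most $1$. Split the counts into three independent parts, each with weights $w_i/3$. Put $v_i=\min(w_i/3,1)$, $V=\sum_iv_i^2$ and $V_0=C_1L_0/\beta^2$, with $C_1$ a large constant. Partition the points with $v_i>0$ into the $O(\log\lambda)$ classes $P_j=\{i:2^{-j-1}<v_i\le2^{-j}\}$.

*A statistic for the signs.* Off $S_0$, the odds of type $J$ are $a+z_i$, where $a=1/4$ in (a) and $a=1/8$ in (b). Thin the type-$J$ counts of the first part to weights $v_i$, call them $Z_i$, and put

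$$
X_i=\frac{v_i}{8}(Z_i-av_i)-\big\{Z_i(Z_i-1)-2av_iZ_i+a^2v_i^2\big\}.
$$

For $i\notin S_0$ we have $\mathbb EX_i=v_i^2z_i(1/8-z_i)$. This equals $v_i^2\beta(1-\beta)/64$ if $\sigma_i=1$. It equals zero if $\sigma_i=-1$, whatever $\xi$ is. For every $i$, $\mathbb EX_i^2+\mathbb EX_i^4\le Cv_i^2$.

*A short list of keys.* Call $\kappa_0$ *exceptional* if either of the following holds.

1. For some $j$, some $l$ and some continuation of the keys, $|S_l\cap P_j|>2\rho_l|P_j|+6L_l$.
2. $V\ge V_0$ and $\sum_{i\notin S_0,\,\sigma_i=1}v_i^2<V/8$.

Call $\kappa_0$ *detected* if $\sum_{i\notin S_0}\sigma_iX_i>(2L_0\sum_iX_i^2)^{1/2}$.

Fix the weights and counts, and consider only the randomness of the code. We have $\Pr\{\mathrm{Bin}(m,p)\ge2mp+x\}\le e^{-x}$, and there are at most $e^{4L_l}$ continuations to level $l$. So condition 1 has probability at most $e^{-L_0}/2$. By Hoeffding's inequality, condition 2 has probability at most $e^{-V_0/32}\le e^{-L_0}/2$, and detection has probability at most $e^{-L_0}$.

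These events are independent across values of $\kappa_0$. Hence the probability that at least $M^2$ keys are exceptional or detected is at most $4^{M^2}/(M^2)!\le e^{-2M^2}$. There are at most $e^{M^2}$ choices of rounded weights and of counts with $\max_iZ_i\le\lambda$. So, with probability at least $1-e^{-M}$, every one of these lists has fewer than $M^2$ members. Call such a code *good*, and fix one.

*The classifier.* The candidates are the $h_{\kappa_0}$ with $\kappa_0$ in the list, together with one local rule $h_*$. If some $Z_i$ exceeds $\lambda$, which has probability $O(1/\lambda)$, classify arbitrarily. The local rule uses the second part of the data. It predicts $0$ exactly when $w_i\ge C_2\log\lambda$ and the type-1 count is below $w_i/16$.

Select the candidate that maximizes $\sum_{i:h(i)=1}(3Z_i''-w_i/4)$, where $Z_i''$ are the type-1 counts of the third part. The mean of this criterion is a constant minus the loss of $h$. By Bernstein's inequality for Poisson variables, selection adds at most $C\sqrt{\lambda\log\lambda}$ to the expected loss of the best candidate.

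It remains to exhibit a good candidate. There are three cases for the true key.

*The key is exceptional.* Then a candidate has zero loss.

*The key is not exceptional, and $V\ge V_0$.* Its score $\sum_{i\notin S_0}\sigma_iX_i$ has mean at least $\beta V/1024$ and variance at most $CV$. Also, $\sum_iX_i^2$ has mean and variance at most $CV$. For large $C_1$, Chebyshev's inequality shows that the key is detected with probability at least $1-C/L_0$. Failure costs at most $C\lambda/L_0\le C\sqrt\lambda$.

*The key is not exceptional, and $V<V_0$.* For large $C_2$, a point with $w_i\ge C_2\log\lambda$ incurs a loss under $h_*$ with probability at most $1/\lambda$. So $h_*$ has expected loss at most $1+C\log\lambda\sum_{i\in S_{q+1}}v_i$.

For a class of size $m=|P_j|$, use the failure of condition 1 at the following level:

- $l=0$ if $m\le\lambda\mu^2$;
- the level with $2^l\asymp\sqrt{m/\lambda}/\mu$ if $\lambda\mu^2<m\le\lambda$;
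- $l=q$ if $\lambda<m\le k\lambda\log\lambda$;
- $l=q+1$ otherwise.

In each range this gives

$$|S_{q+1}\cap P_j|\le C\big(L_0+u\sqrt{k\lambda m\log\lambda}+m/\lambda\big).$$

Multiply by $2^{-j}$ and sum, using $2^{-j}\sqrt{|P_j|}\le2\sqrt V$ and $\sum_j2^{-j}|P_j|\le2\lambda$. We obtain

$$\sum_{i\in S_{q+1}}v_i\le C\big(L_0+u\sqrt{k\lambda V_0}\,\log^{3/2}\lambda\big).$$

Since $\lambda d=\sqrt\lambda$, the three cases prove (A.7).

*Passage to the full data.* From $m\le n$ observations take two disjoint batches of size $m'=\lfloor m/2\rfloor$. Let $w_i=m'\varepsilon\Pr(x=i,y=0)$, and let $\hat w$ be $\varepsilon$ times the control counts of the first batch. Then $\sum_i\hat w_i\le\lambda$ and $\mathbb E\|\hat w-w\|_1\le\sqrt{M\lambda\varepsilon}$.

The case counts of the second batch are within total variation $\lambda\varepsilon+\|\hat w-w\|_1$ of the Poisson experiment with weights $\hat w$. Use the classifier for $\hat w$. For fixed $\lambda$ and $M$, as $\varepsilon\to0$, the quantity $(m+1)\varepsilon R_m^f$ is at most twice (A.7) plus $o(1)$, uniformly in $m\le n$. This proves the second inequality in (A.6).

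### Step 3. The under-sampled data do not reveal the key

Take the keys uniform and the $\xi_i$ independent $\mathrm{Bernoulli}(\beta)$. Give point $i$ the control weight $w_i=w_*\omega_i$, where $w_*=\lambda/M$ and

$$
\omega_i=1\ \text{ off }S_q,\qquad \omega_i=0\ \text{ on }S_q\setminus S_{q+1},\qquad \omega_i=\lambda\ \text{ on }S_{q+1}.
$$

Consider the experiment in which the counts of controls and cases at $i$ are independent Poisson variables with mean vector $w_*a_i$, where $a_i=\omega_i\{k,r_{\theta,1}(i),\dots,r_{\theta,J}(i)\}$. Let $\bar a$ be the mean of $a_i$ over the code and the prior. Then $\bar a_0=k$ and $\bar a_1=1/4+(1-2\rho)\mu/8\ge1/4$.

Let $P$ be the law of the counts at twice these means, averaged over the prior for a given code. Let $Q$ be the product Poisson law with means $2w_*\bar a$. We claim that, on average over codes,

$$\mathbb E\,\mathrm{KL}(P\|Q)\le1/\lambda. \tag{A.8}$$

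For $l\ge0$, let $\Lambda_l$ be the likelihood ratio, relative to $Q$, of the counts given only $\sigma,S_0,\dots,S_l$ along the true keys. Let $\Lambda_{-1}$ be the unconditional likelihood ratio, and put $L_{-1}=0$.

A fraction at most $e^{-L_l}$ of key sequences agree with the true one exactly up to level $l$. Averaging the likelihood ratio of such a sequence over the part of the code off the true path gives $\Lambda_l$. With $s=1/\log\lambda$, two applications of Jensen's inequality and the subadditivity of $x^s$ give

$$
\mathbb E\,\mathrm{KL}(P\|Q)\le\mathbb E\log\sum_{l=-1}^{q+1}e^{-L_l}\Lambda_l\le\frac1s\log\sum_{l=-1}^{q+1}e^{-sL_l}\,\mathbb E\Lambda_l^s. \tag{A.9}
$$

Each moment is a product over the $M$ points. Let $a^{(l)}$ be the conditional mean of $a_i$ given the level-$l$ information, and put $\varphi(x)=x^{1+s}-1-(1+s)(x-1)$. Separate the outcomes with zero, one, or more observations at a point. Each factor is then

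$$1+2w_*\sum_{j=0}^J\bar a_j\,\mathbb E\varphi\big(a_j^{(l)}/\bar a_j\big)+O(\lambda^{C}/M^2).$$

The exponent in the remainder does not depend on $A$, because $a_{ij}\le\lambda^2$ and $\bar a_j\ge1/8$. Choose $A$ so that the remainders sum to at most $\lambda^{-2}$.

For $l=-1$ the main term vanishes.

For $0\le l\le q$, only the type-1 coordinate of $a^{(l)}$ varies. It equals $1/4+\mu/8$ off $S_0$, $1/4$ on $S_0\setminus S_l$, and $1/4-\mu2^l/8$ on $S_l$. Its variance is at most $Cd2^l$. Since $\varphi(x)\le s(x-1)^2$, we get $\log\mathbb E\Lambda_l^s\le Cs\lambda d2^l$.

For $l=q+1$, the points off $S_q$ contribute no more than at level $q$. On $S_q$ the ratios $x=a_j^{(l)}/\bar a_j$ are at most $C\lambda$, so $\varphi(x)\le C(1+x)$. Since $\mathbb E\{(1+x)1_{S_q}\}\le Cu$, we get $\log\mathbb E\Lambda_{q+1}^s\le Ck\lambda u$.

For large $C_0$, each term of the last sum in (A.9) with $l\ge0$ is therefore at most $e^{-sL_0/2}$. The remaining term is at most $\exp(\lambda^{-2})$. This proves (A.8).

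*From (A.8) to the Bayes loss.* Let $\hat a_i$ be the posterior mean of $a_i$ given counts $Z$ at the original means. Let $Z'$ be a conditionally independent copy of $Z$, and let $Q'$ be the product Poisson law with means $w_*\bar a$. By sufficiency of $Z+Z'$ and the chain rule,

$$\mathrm{KL}(P\|Q)\ge\mathbb E\,\mathrm{KL}(P_{Z'\mid Z}\|Q')\ge w_*\sum_i\mathbb E\,D(\hat a_i,\bar a).$$

The last step holds because the conditional divergence is at least the expected log-likelihood ratio of the product Poisson law with means $w_*\hat a_i$ against $Q'$. Averaging over codes, and using (A.8) and Cauchy–Schwarz,

$$w_*\sum_i\mathbb E\|\hat a_i-\bar a\|_1\le3\sqrt k.$$

Put $g_i=a_{i1}-a_{i0}/(4k)$, with posterior mean $\hat g_i$. Predicting $1$ loses $w_*(g_i)_-$, and any other decision loses at least $w_*(g_i)_+$. The Bayes loss is therefore at least

$$w_*\sum_i\{\mathbb E(g_i)_--\mathbb E(\hat g_i)_-\}.$$

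On average over codes, the first sum contributes $\lambda u/8$. Since $\bar a_1-\bar a_0/(4k)\ge0$, we have $(\hat g_i)_-\le\|\hat a_i-\bar a\|_1$. So the average Bayes loss is at least $\lambda u/8-3\sqrt k\ge\lambda u/9$.

*Passage to the under-sampled data.* Rescale the weights to have total exactly $\lambda$, using uniform weights if they all vanish. We have $\mathbb E|\sum_iw_i-\lambda|\le\lambda\sqrt{\lambda/M}$, so for large $A$ this changes the average Bayes loss by at most $1$. The loss is now at most $\lambda$, and bad codes have probability at most $e^{-M}$. Hence some good code has Bayes loss at least $\lambda u/10$. Fix that code.

For each $\theta$, choose $F$ so that the controls have covariate law $w/\lambda$. As $n\to\infty$ with $\varepsilon=\lambda/(n+1)$, the under-sampled counts, which are sufficient, converge in total variation to the Poisson experiment above. Also, $\lambda\mathcal R$ converges to its loss. Thus $R^u_{n,k}\ge u/11$ for large $n$, which completes (A.6). ∎
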